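\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=15cm]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{condition}{Condition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\se}{\mathrm{se}}
\newcommand{\AIC}{\mathrm{AIC}}

\begin{document}

\begin{center}
{\large\bf On the coverage of model averaged tail area intervals\\ at a fixed parameter: a dimension-free bound}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\small SUMMARY}
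\noindent
The limiting coverage of a confidence interval built from smoothed AIC weights depends on the design and on the whole list of candidate models. We bound it for the model averaged tail area interval. Consider a regular likelihood problem with a fixed parameter, a fixed list containing a correct model, and a focus parameter with positive asymptotic variance in every correct model. At nominal level $1-\alpha$, the limiting non-coverage is at most $C\alpha\log^6(2e/\alpha)$. The constant $C$ is absolute: it does not depend on the design, the dimension or the list. Hence, for all sufficiently small $\alpha$, replacing the normal critical value $z$ by $z+13(\log z)/z$ gives limiting coverage at least $1-\alpha$ in all these problems at once. Some correction is necessary, since at every level there is a linear regression in which the uncorrected interval undercovers. If the weights are raised to any power above one, the worst-case limiting coverage is zero. The upper bound comes from a multivariate counterpart of a theorem of Casella and Berger. For a normal observation with known covariance and true mean zero, posterior sign probabilities under any mixture of symmetric log-concave priors are p-values up to a polylogarithmic factor. Our constant is large, so the bounds are informative only for small $\alpha$, and they are not uniform in the parameter.

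\medskip
\noindent{\it Key words:} Coverage probability; Fixed parameter asymptotics; Log-concavity; Model averaging; Shrinkage prior; Smoothed AIC.

\section{Introduction}\label{sec:intro}

Model averaging is meant to carry uncertainty about the model into the final inference. Its most common frequentist form uses the smoothed AIC (S-AIC) weights of \citet{buckland}, which are proportional to $\exp(-\AIC/2)$. These weights come from the same data as the estimators that they combine, and they are often applied to very long lists of models. The basic question is whether the resulting confidence statements can be trusted.

Two asymptotic frameworks have been used to study this question. Under local misspecification, \citet{hjort} showed that the interval of \citet{buckland} can undercover seriously; see \citet{kww} for finite samples. Under a fixed parameter, \citet{zhangliu} treated Mallows and jackknife averaging of nested models, and \citet{wang} derived the limit distribution of the S-AIC estimator for general likelihoods. In this second framework the incorrect models lose their weight, while the correct ones keep random weights forever. \citet{wang} expressed the limiting coverage of the interval of \citet{buckland} as a Gaussian integral. They could not evaluate it when several models are correct, and they found nearly nominal coverage in simulations with three optional regressors. It remains to be understood whether good coverage is a property of S-AIC weights or only of small examples.

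We study this for the model averaged tail area (MATA) interval of \citet{turek}. It uses the same weights, estimates and standard errors as the interval of \citet{buckland}, but it averages tail areas instead of making a normal approximation to the averaged estimator; see also \citet{fletcher}. Its exact coverage for two nested linear models was computed by \citet{kwa} and \citet{kwm}. For longer lists, \citet{kabaila} gave upper bounds on its minimum coverage over the parameter space, and conditions under which this minimum tends to zero. A guarantee for all designs must therefore restrict the parameter in some way, and the fixed parameter framework is a natural place to look for one.

The difficulty is that the weights favour models with large $t$-statistics. With non-random weights, an average of p-values is a p-value up to a factor of two \citep{meng}. With arbitrary random weights on $M$ correct models, the union bound loses a factor $M$. The simultaneous critical value of \citet{berk} is valid for all weights, but with $q$ regressors it is of order $\sqrt q$ for the worst designs.

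In this paper we show that S-AIC weights incur no such dependence on $M$ or $q$. Let $\beta(\alpha)$ be the supremum of the limiting non-coverage of the nominal $1-\alpha$ MATA interval over all regular fixed parameter problems, as defined by Conditions \ref{c1}--\ref{c4} below. We prove that, with an absolute constant $C$,
\begin{equation}\label{eq:main}
\alpha<\beta(\alpha)\le C\alpha\log^6(2e/\alpha),\qquad 0<\alpha<1 .
\end{equation}
It follows that the smallest critical value that is valid in all these problems exceeds the normal quantile by an amount tending to zero as $\alpha\to0$. The factor $1/2$ in the weights cannot be increased: with weights proportional to $\exp(-\tau\AIC/2)$ and any $\tau>1$, the worst-case limiting coverage is zero.

The upper bound in \eqref{eq:main} is a case of a theorem on Bayesian shrinkage. For a one-dimensional normal mean, \citet{casella} proved that the posterior probability of the sign opposite to the observation is at least the one-sided p-value, under every symmetric unimodal prior. \citet{gelman} found related conservative behaviour in hierarchical normal models. Coverage results for sparse priors, such as those of \citet{castillo} and \citet{pas}, rely on conditions on the design and on particular priors. We prove that, when the true mean is zero and the variance is known, the distributional form of the Casella--Berger conclusion holds up to a polylogarithmic factor. This is so in every dimension, for every design, and for every mixture of symmetric log-concave priors.

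Section \ref{sec:setup} defines the interval. Section \ref{sec:inf} gives the conditions and the main theorems. Section \ref{sec:ci} derives a critical value, a comparison with the full model, and a finite sample bound. Section \ref{sec:sharp} gives the two negative results, and Section \ref{sec:conc} concludes. Proofs are in Appendix \ref{app}.

\section{Model Averaged Tail Area Intervals}\label{sec:setup}

Let $l_n(\theta)$, $\theta\in\R^q$, be the log likelihood of $n$ observations, and let the true value $\theta_0$ be fixed. Candidate model $m$, for $m=1,\dots,M$, keeps $k_m$ coordinates of $\theta$ and sets the others to zero. Let $S_m$ be the $q\times k_m$ matrix formed by the corresponding columns of the identity matrix. The list need not be nested or contain all subsets. We write $\calO$ for the set of correct models, that is, those containing $\theta_0$.

The focus parameter is a scalar $\mu(\theta)$, with true value $\mu_0$. Model $m$ supplies the maximum likelihood estimator $\widehat\theta_m$, the estimator $\widehat\mu_m=\mu(\widehat\theta_m)$, and a standard error $\se_m>0$. With $\AIC_m=-2l_n(\widehat\theta_m)+2k_m$, the S-AIC weights are
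\[
\widehat w_m=\exp(-\AIC_m/2)\Big/\sum_{j=1}^M\exp(-\AIC_j/2).
\]
Write $\Phi$ and $\phi$ for the standard normal distribution function and density, and put
\begin{equation}\label{eq:F}
F_n(x)=\sum_{m=1}^M\widehat w_m\,\Phi\Big(\frac{x-\widehat\mu_m}{\se_m}\Big).
\end{equation}
The mean of the distribution $F_n$ is the S-AIC estimator, and its variance is the unconditional variance estimator of \citet{burnham}. The MATA interval lies between two of its quantiles:
\begin{equation}\label{eq:CI}
CI_n(\alpha)=\{x:\ \alpha/2\le F_n(x)\le1-\alpha/2\}.
\end{equation}
With one model it is the usual Wald interval. The scaled weights of \citet{wang}, which use only the models containing a given coefficient, are obtained by shortening the list.

\section{Inference based on the AIC weights}\label{sec:inf}

Limits are taken as $n\to\infty$, with $q$, $\theta_0$ and the list fixed. Let $\xi_n=n^{-1/2}\dot l_n(\theta_0)$ be the normalized score, let $\calF$ be the Fisher information at $\theta_0$, and put $H_m=S_m(S_m^T\calF S_m)^{-1}S_m^T$.

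\begin{condition}\label{c1}
The set $\calO$ is not empty, $\calF$ is positive definite, and $\xi_n\to\N(0,\calF)$ in distribution.
\end{condition}

\begin{condition}\label{c2}
For $m\in\calO$, $\sqrt n(\widehat\theta_m-\theta_0)=H_m\xi_n+o_p(1)$ and $2\{l_n(\widehat\theta_m)-l_n(\theta_0)\}=\xi_n^TH_m\xi_n+o_p(1)$.
\end{condition}

\begin{condition}\label{c3}
For $m\notin\calO$, $l_n(\widehat\theta_m)-l_n(\theta_0)\to-\infty$ in probability.
\end{condition}

\begin{condition}\label{c4}
The function $\mu$ is differentiable at $\theta_0$, with gradient $\dot\mu$. For $m\in\calO$, $n\,\se_m^2\to\dot\mu^TH_m\dot\mu>0$ in probability.
\end{condition}

\begin{remark}
The limits and expansions in Conditions \ref{c1}--\ref{c3} are the standard consequences of likelihood regularity; see \citet{ferguson}, \citet{white} and the appendix of \citet{wang}. The positivity in Condition \ref{c4} holds, for example, when $\mu$ is a coefficient included in every model.
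\end{remark}

The limit of $F_n(\mu_0)$ has the following form. For orthogonal projections $P_m$ on $\R^d$, unit vectors $v_m$ in the range of $P_m$, and constants $c_m>0$, define
\begin{equation}\label{eq:U}
U(y)=\frac{\sum_m c_m\exp(|P_my|^2/2)\,\Phi(-v_m^Ty)}{\sum_m c_m\exp(|P_my|^2/2)},\qquad y\in\R^d .
\end{equation}
The next lemma repeats, for tail areas, the argument of \citet[Lemmas 3 and 4]{wang}.

\begin{lemma}\label{lem:limit}
Suppose that Conditions \ref{c1}--\ref{c4} hold. Put $a=\calF^{-1/2}\dot\mu$. Define $U$ by \eqref{eq:U}, with sums over $m\in\calO$ and
\[
P_m=\calF^{1/2}H_m\calF^{1/2},\qquad v_m=P_ma/|P_ma|,\qquad c_m=e^{-k_m}.
\]
Let $Y\sim\N(0,I_q)$. Then $F_n(\mu_0)\to U(Y)$ in distribution, and for $0<\alpha<1$,
\[
\lim_{n\to\infty}\PP\{\mu_0\notin CI_n(\alpha)\}=2\,\PP\{U(Y)<\alpha/2\}.
\]
\end{lemma}
\begin{proof} See Appendix \ref{a:limit}. \end{proof}

It is well known that weights of this form are posterior probabilities for flat priors on subspaces; see, for example, \citet{leung}. We work with a larger class of priors. Let $\Pi$ be a probability distribution for a pair $(\vartheta,b)\in\R^d\times\R$, and let $\phi_d$ be the $\N(0,I_d)$ density. Given an observation $y$ from $\N(\vartheta,I_d)$, the posterior probability that $b\le0$ is
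\[
U_\Pi(y)=\int_{\{b\le0\}}\phi_d(y-\vartheta)\,d\Pi\Big/\int\phi_d(y-\vartheta)\,d\Pi .
\]
A distribution or function is called even if it is invariant under changing the sign of its whole argument. Log-concave distributions may be supported on proper subspaces.

\begin{thm}\label{th:prior}
There is an absolute constant $C$ with the following property. Let $d\ge1$ and $Y\sim\N(0,I_d)$, and let $\Pi$ be any mixture of even log-concave distributions on $\R^{d}\times\R$. Then
\begin{equation}\label{eq:bound}
\PP\{U_\Pi(Y)\le u\}\le C\,u\log^6(e/u),\qquad 0<u\le1 .
\end{equation}
The same bound holds for every function $U$ of the form \eqref{eq:U}.
\end{thm}
\begin{proof} See Appendix \ref{a:prior}. \end{proof}

\begin{remark}
These priors are the symmetric unimodal distributions of \citet{kanter}, and the class is closed under linear maps. In a regression $y=X\beta+e$ with standard normal errors, one may therefore take $(\vartheta,b)=(X\beta,a^T\beta)$. Theorem \ref{th:prior} then bounds the probability of a confident posterior statement about the sign of $a^T\beta$ when $\beta=0$. It applies to every matrix $X$ and every proper mixture of centred normal priors. This includes normal spike-and-slab priors, the horseshoe, the Bayesian lasso and mixtures of $g$-priors.
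\end{remark}

\begin{remark}
The proof starts from the fact that the ratio of the posterior densities of $b$ at an arbitrary point and at zero has expectation at most one. This is not enough, because the density at zero could come from a narrow spike with little mass to its left. The main step, Lemma \ref{lem:half}, replaces the density at zero by the mass of a short interval to the left of zero. It does so for at least half of the components of the prior, in a suitable weighted sense. The argument is repeated on the other half with a shorter interval, and the cost of each round stays the same.
\end{remark}

Lemma \ref{lem:limit} and Theorem \ref{th:prior} give the coverage bound.

\begin{thm}\label{th:cover}
Under Conditions \ref{c1}--\ref{c4}, for every $0<\alpha<1$,
\[
\lim_{n\to\infty}\PP\{\mu_0\notin CI_n(\alpha)\}\le C\alpha\log^6(2e/\alpha),
\]
where $C$ is the absolute constant of Theorem \ref{th:prior}.
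\end{thm}
\begin{proof} Apply \eqref{eq:bound} with $u=\alpha/2$ to the limit in Lemma \ref{lem:limit}. \end{proof}

\section{Construction of confidence intervals with a coverage guarantee}\label{sec:ci}

\subsection{A critical value for all designs}

Write $z=\Phi^{-1}(1-\alpha/2)$. We call $CI_n(2\Phi(-\zeta))$ the MATA interval with critical value $\zeta$, since with one model it equals $\widehat\mu\pm\zeta\,\se$.

\begin{cor}\label{cor:crit}
There is an absolute constant $\alpha_0>0$ such that, for $\alpha\le\alpha_0$, the MATA interval with critical value
\[
\zeta=z+13(\log z)/z
\]
has limiting coverage at least $1-\alpha$ in every problem satisfying Conditions \ref{c1}--\ref{c4}.
\end{cor}
\begin{proof}
We have $\Phi(-\zeta)\le e^{-z(\zeta-z)}\Phi(-z)=z^{-13}\alpha/2$. For large $z$ we also have $\log\{e/\Phi(-\zeta)\}\le z^2$. By Theorem \ref{th:cover}, the limiting non-coverage is then at most $C\alpha z^{-13}z^{12}$, which is at most $\alpha$ once $z\ge C$.
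\end{proof}

Small levels arise in simultaneous inference. For $J$ focus parameters, Corollary \ref{cor:crit} can be applied at level $\alpha/J$. As $J\to\infty$, the resulting critical value differs by $o(1)$ from the Bonferroni value for a single prespecified model.

\subsection{Comparison with the full model}

The guarantee is not obtained by making the interval much wider than that of the full model.

\begin{prop}\label{prop:full}
Suppose that Conditions \ref{c1}--\ref{c4} hold and that model $M$ is the full model. For every $0<\alpha<1$ and $x>0$, with $\zeta=z+x/z$,
\[
\liminf_{n\to\infty}\PP\big\{CI_n(\alpha)\subset[\widehat\mu_M-\zeta\,\se_M,\ \widehat\mu_M+\zeta\,\se_M]\big\}\ge1-2e^{-x}.
\]
\end{prop}
\begin{proof} See Appendix \ref{a:full}. \end{proof}

Apply this to the interval of Corollary \ref{cor:crit}, with $x=\log z$. With limiting probability at least $1-2/z$, that interval extends beyond the usual $1-\alpha$ full model interval by at most $14(\log z)/z$ full model standard errors.

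\subsection{Finite samples and small omitted effects}

Consider $y=X\beta+\sigma e$, with $e\sim\N(0,I_n)$, fixed $X$, known $\sigma$ and $\mu=a^T\beta$. The number of regressors may exceed $n$. Suppose that each candidate design $X_m$ has full column rank, and that the corresponding subvector $a_m$ of $a$ is not zero. In \eqref{eq:F} use least squares estimators, $\se_m^2=\sigma^2a_m^T(X_m^TX_m)^{-1}a_m$, and weights proportional to $c_m\exp\{-\mathrm{RSS}_m/(2\sigma^2)\}$. Here $\mathrm{RSS}_m$ is the residual sum of squares. The non-random constants $c_m>0$ are arbitrary, so both AIC and BIC weights are included. Put $B(u)=\min\{1,Cu\log^6(e/u)\}$.

\begin{thm}\label{th:finite}
In this model, let $\beta^0$ be any fixed vector with $a^T\beta^0=a^T\beta$. Let $\Delta=|X(\beta-\beta^0)|/\sigma$, and let $W$ be the total weight of the models that contain $\beta^0$. Then, for every $n$ and $0<\alpha<1$,
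\[
\PP\{a^T\beta\notin CI_n(\alpha)\}\le2\Phi\big[\Phi^{-1}\{B(\alpha)\}+\Delta\big]+\PP(W<1/2).
\]
\end{thm}
\begin{proof} See Appendix \ref{a:finite}. \end{proof}

For $\beta^0=\beta$ the bound is $2B(\alpha)+\PP(W<1/2)$. It is thus enough that the correct models together receive half of the weight with high probability. No single model has to be selected consistently.

\section{Sharpness of the bound}\label{sec:sharp}

The examples in this section are normal linear regressions with known variance and nonsingular design, and they satisfy Conditions \ref{c1}--\ref{c4}. Every candidate model is correct, and the focus parameter is the coefficient of a regressor included in all of them. The lists are specially constructed.

The one-dimensional theorem of \citet{casella} suggests that the right side of \eqref{eq:bound} might be replaced by $u$. This is false for every $u<1/2$.

\begin{thm}\label{th:strict}
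For every $0<\alpha<1$ there is such a regression in which
\[
\lim_{n\to\infty}\PP\{\mu_0\notin CI_n(\alpha)\}>\alpha .
\]
\end{thm}
\begin{proof} See Appendix \ref{a:strict}. \end{proof}

Theorems \ref{th:cover} and \ref{th:strict} prove \eqref{eq:main}. Let $\zeta^*(\alpha)$ be the infimum of the critical values that give limiting coverage at least $1-\alpha$ in every problem satisfying Conditions \ref{c1}--\ref{c4}. In the example of Theorem \ref{th:strict}, $\PP\{U(Y)<\Phi(-\zeta)\}$ increases to $\PP\{U(Y)<\alpha/2\}>\alpha/2$ as $\zeta$ decreases to $z$. Together with Corollary \ref{cor:crit}, this gives
\[
0<\zeta^*(\alpha)-z\le13(\log z)/z,\qquad\alpha\le\alpha_0 .
\]

Next, the guarantee is lost as soon as the weights are moved toward selection by AIC.

\begin{thm}\label{th:tau}
Fix $\tau>1$ and $0<\alpha<1$, and use weights proportional to $\exp(-\tau\AIC_m/2)$ in \eqref{eq:F}. Then the infimum, over such regressions, of the limiting coverage of $CI_n(\alpha)$ is zero.
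\end{thm}
\begin{proof} See Appendix \ref{a:tau}. \end{proof}

\section{Concluding remarks}\label{sec:conc}

In regular problems with a fixed parameter, the worst-case limiting non-coverage of the MATA interval with S-AIC weights is $\alpha^{1+o(1)}$ as $\alpha\to0$. The worst case is taken over all designs, dimensions and candidate lists. The behaviour is special to these weights, in the sense that it fails for every higher power of them.

Several questions remain. The constant produced by our proof gives no numerical guarantee at the 95\% level. We do not know whether the logarithmic factor can be removed, since Theorem \ref{th:strict} only excludes the bound $\alpha$ itself. Our results concern the tail area interval, and we make no corresponding claim for the symmetric interval of \citet{buckland}. It would also be useful to extend Theorem \ref{th:finite} to an estimated variance.

\appendix
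\section{Proofs of Lemmas and Theorems}\label{app}

We use two standard facts. First, sums and integrals of log-convex functions are log-convex, by H\"older's inequality. Second, if $h(x,y)\ge0$ is log-concave, then so is $x\mapsto\int h(x,y)\,dy$ \citep{prekopa}. If $h$ is also even, this marginal is even and is therefore largest at zero, as in the inequality of \citet{anderson}.

\subsection{Proof of Lemma \ref{lem:limit}}\label{a:limit}

Put $Y_n=\calF^{-1/2}\xi_n$, which converges in distribution to $Y$. Each $P_m$ is an orthogonal projection. For $m\in\calO$, Conditions \ref{c2} and \ref{c4} give
\[
l_n(\widehat\theta_m)-l_n(\theta_0)=|P_mY_n|^2/2+o_p(1),\qquad(\widehat\mu_m-\mu_0)/\se_m=v_m^TY_n+o_p(1).
\]
By Conditions \ref{c1} and \ref{c3}, the total weight outside $\calO$ tends to zero in probability. The continuous mapping theorem gives $F_n(\mu_0)\to U(Y)$ in distribution. The function $U$ is real analytic and $U(0)=1/2$, so $\PP\{U(Y)=u\}=0$ for $u\ne1/2$. Since $U(-y)=1-U(y)$, the two tails have equal probability. \qed

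\subsection{Proof of Theorem \ref{th:prior}}\label{a:prior}

\paragraph{Step 1. Reduction to finite mixtures of densities.}
Suppose that functions $U_j$ satisfy \eqref{eq:bound}, and that $\limsup_jU_j(y)\le U_\infty(y)$ for all $y$. For $u<u'\le1$, Fatou's lemma gives $\PP(U_\infty\le u)\le\liminf_j\PP(U_j\le u')$. Letting $u'$ decrease to $u$ shows that $U_\infty$ satisfies \eqref{eq:bound}; the case $u=1$ is trivial for $C\ge1$.

If $\Pi_j\to\Pi$ weakly, then $\limsup_jU_{\Pi_j}(y)\le U_\Pi(y)$, because $\{b\le0\}$ is closed. Every mixture is a weak limit of finite mixtures of its components. Every even log-concave distribution is a weak limit of positive even log-concave densities, obtained by convolution with small centred normal distributions. It is therefore enough to treat a prior with density $\sum_{m=1}^M\pi_m$, where each $\pi_m$ is positive, even and log-concave.

The functions \eqref{eq:U} are also limits. In component $m$ take $\vartheta\sim\N(0,gP_m)$ and $b=v_m^T\vartheta$, and give this component probability proportional to $c_m(1+g)^{\mathrm{rank}(P_m)/2}$. Then $U_\Pi(y)=U(\{g/(1+g)\}^{1/2}y)$, which tends to $U(y)$ as $g\to\infty$.

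By enlarging $C$, we may assume that $u\le e^{-7}$. Put
\[
\varepsilon=u^2,\qquad s=\log(1/\varepsilon)\ge14,\qquad\lambda=1/(2s).
\]

\paragraph{Step 2. Scaling and smoothing.}
Define
\[
L_m(y,b)=\int e^{\vartheta^Ty-|\vartheta|^2/2}\pi_m(\vartheta,b)\,d\vartheta ,
\]
and
\[
Z(y)=\sum_m\int_{-\infty}^\infty L_m(y,b)\,db,\qquad Z_-(y)=\sum_m\int_{-\infty}^0L_m(y,b)\,db .
\]
Then $U_\Pi=Z_-/Z$. The positive functions $L_m$ have two properties:
\begin{itemize}
\item[(i)] $y\mapsto L_m(y,b)$ is log-convex for every $b$;
\item[(ii)] $(y,b)\mapsto\phi_d(y)L_m(y,b)$ is even and log-concave.
\end{itemize}
Property (ii) follows from Pr\'ekopa's theorem, as this function equals $\int\phi_d(y-\vartheta)\pi_m(\vartheta,b)\,d\vartheta$. In particular, $Z$ is even and log-convex, and so $Z\ge Z(0)>0$. From now on we omit the argument $y=Y$.

The function $f_m(b)=\E\{L_m(b)/Z\}$ is finite, positive, even and log-concave, and $\sum_m\int f_m=1$. Replacing $L_m(b)$ by $\sigma_mL_m(\sigma_mb)$, with $\sigma_m>0$, preserves (i), (ii), $Z$ and $Z_-$. We may therefore assume that $f_m(1)=f_m(0)/e$ for every $m$. By log-concavity, $f_m(b)\ge f_m(0)e^{-|b|}$ for $|b|\le1$, and the reverse inequality holds for $|b|\ge1$. Since $2(1-e^{-1})>1$, it follows that
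\begin{equation}\label{eq:tail}
\sum_mf_m(0)\le1,\qquad\sum_m\int_{|b|>s-1}f_m(b)\,db\le2e\varepsilon .
\end{equation}

Now put
\[
K_m(b)=\frac1\varepsilon\int_{b-\varepsilon/2}^{b+\varepsilon/2}L_m(x)\,dx,\qquad K(b)=\sum_mK_m(b).
\]
Each $K_m$ again has properties (i) and (ii). Moreover $\int K(b)\,db=Z$, and
\begin{equation}\label{eq:K}
K(b)\le Z/\varepsilon\quad(b\in\R),\qquad f_m(0)/e\le\E\{K_m(b)/Z\}\le f_m(0)\quad(|b|\le1/2).
\end{equation}
Define
\[
A=K(0)+\varepsilon Z,\qquad p_m=\E\{K_m(0)/A\}.
\]
Then $p_m>0$ and $\sum_mp_m\le1$. As $A$ is even and log-convex, $b\mapsto\E\{K_m(b)/A\}$ is even and log-concave. Hence
\begin{equation}\label{eq:evalue}
\E\{K_m(b)/A\}\le p_m\qquad\text{for all }b\in\R .
\end{equation}

\paragraph{Step 3. Continuity near zero.}
For $0<\delta\le1/(24s)$, define
\[
A_\delta=\frac1\delta\int_{-2\delta}^{-\delta}K(b)\,db+\varepsilon Z,\qquad D_\delta=\max(A/A_\delta,\ A_\delta/A)-1 .
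\]

\begin{lemma}\label{lem:cont}
For $0<\delta\le1/(24s)$, we have $\E[D_\delta\mathbf 1\{D_\delta>\lambda\}]\le96\,\delta/\lambda^2$.
\end{lemma}

\begin{proof}
Let $N$ be either $A$ or $A_\delta$. It is log-convex in $y$, and $\varepsilon Z\le N\le2Z/\varepsilon$. Thus $b\mapsto\log\E\{K_m(b)/N\}$ is concave. By \eqref{eq:K}, its oscillation on $[-1/2,1/2]$ is at most $\log(2e/\varepsilon^2)\le3s$. By concavity it is Lipschitz with constant $12s$ on $[-1/4,1/4]$. Summing over $m$ gives
\[
\E\{K(b)/N\}\le e^{24s\delta}\,\E\{K(b')/N\},\qquad b,b'\in[-2\delta,0].
\]
Take $N=A$ and $b'=0$, and average over $b\in[-2\delta,-\delta]$. This gives $\E(A_\delta/A)\le e^{24s\delta}$. Taking $N=A_\delta$ and $b=0$, and averaging over $b'$, gives $\E(A/A_\delta)\le e^{24s\delta}$. Therefore
\[
\E\frac{D_\delta^2}{1+D_\delta}=\E\Big(\frac A{A_\delta}+\frac{A_\delta}A-2\Big)\le2(e^{24s\delta}-1)\le96s\delta=\frac{48\delta}\lambda .
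\]
Finally, $D_\delta\le(2/\lambda)D_\delta^2/(1+D_\delta)$ when $D_\delta>\lambda$.
\end{proof}

\paragraph{Step 4. A one-sided version of \eqref{eq:evalue} for half of the components.}

\begin{lemma}\label{lem:half}
Let $\calB$ be a set of indices with $\kappa=\sum_{m\in\calB}p_m\ge96\varepsilon/\lambda^4$, and let $b\in\R$. There is a subset $\calG\subset\calB$ such that $\sum_{m\in\calB\setminus\calG}p_m\le\kappa/2$ and
\[
\sum_{m\in\calG}\E\frac{K_m(b)}{Z_-+\varepsilon Z}\le\frac{96\,e^{28}}{\lambda^{4}} .
\]
\end{lemma}

\begin{proof}
Put $\delta=\lambda^4\kappa/96$, so that $\varepsilon\le\delta\le1/(24s)$, and write $D=D_\delta$. By Lemma \ref{lem:cont}, every random variable $V$ with values in $[0,v]$ satisfies
\begin{equation}\label{eq:DV}
\E(DV)\le\lambda\,\E V+v\lambda^2\kappa .
\end{equation}
Let $R=\sum_{m\in\calB}K_m(\lambda b)$. It is log-convex in $y$, and $\E(R/A)\le\kappa$ by \eqref{eq:evalue}. For $m\in\calB$, $x\in\R$ and $t>0$, define
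\[
J_m(x,t)=\E\frac{K_m(x)}{A_\delta+tR}.
\]
The denominator is jointly log-convex in $(y,\log t)$. By (ii) and Pr\'ekopa's theorem, $J_m$ is jointly log-concave in $(x,\log t)$. Since $\varepsilon^{2\lambda}=1/e$, this gives
\begin{equation}\label{eq:three}
J_m(0,\lambda)^{1-\lambda}\,J_m(b,\lambda\varepsilon^2)^{\lambda}\le J_m(\lambda b,\lambda/e).
\end{equation}

We first bound the right side from above. From $A\le(1+D)A_\delta$ and \eqref{eq:evalue},
\[
J_m(\lambda b,\lambda/e)\le p_m+r_m,\qquad r_m=\E\frac{D\,K_m(\lambda b)}{A+\lambda R/e}.
\]
Apply \eqref{eq:DV} to $V=R/(A+\lambda R/e)$, which satisfies $V\le e/\lambda$ and $\E V\le\kappa$. It gives $\sum_{m\in\calB}r_m\le(1+e)\lambda\kappa\le4\lambda\kappa$.

We next bound $J_m(0,\lambda)$ from below. We have $A_\delta+\lambda R\le A(1+D+\lambda R/A)$, and $1/(1+x)\ge1-x$ for $x\ge0$. Hence
\[
J_m(0,\lambda)\ge p_m-r_m',\qquad r_m'=\E\Big\{\Big(D+\frac{\lambda R}A\Big)\frac{K_m(0)}A\Big\}.
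\]
Apply \eqref{eq:DV} to $V=\sum_{m\in\calB}K_m(0)/A$, which satisfies $V\le1$ and $\E V=\kappa$. It gives
\[
\sum_{m\in\calB}r_m'\le\lambda\kappa+\lambda^2\kappa+\lambda\,\E(R/A)\le3\lambda\kappa .
\]

Let $\calG=\{m\in\calB:r_m+r_m'\le14\lambda p_m\}$. The two bounds show that $\sum_{m\in\calB\setminus\calG}p_m\le\kappa/2$. For $m\in\calG$ we have $r_m'/p_m\le14\lambda\le1/2$, and \eqref{eq:three} yields
\[
\Big\{\frac{J_m(b,\lambda\varepsilon^2)}{p_m}\Big\}^{\lambda}\le\frac{1+r_m/p_m}{1-r_m'/p_m}\le\exp\Big(\frac{r_m+2r_m'}{p_m}\Big)\le e^{28\lambda}.
\]
Thus $J_m(b,\lambda\varepsilon^2)\le e^{28}p_m$ for $m\in\calG$.

Finally, $\int_{-2\delta}^{-\delta}K(x)\,dx\le Z_-$ because $\delta\ge\varepsilon$, and $\lambda\varepsilon^2R\le\varepsilon Z$ by \eqref{eq:K}. Hence
\[
\delta(A_\delta+\lambda\varepsilon^2R)\le Z_-+2\delta\varepsilon Z\le Z_-+\varepsilon Z .
\]
The sum in the lemma is therefore at most
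\[
\frac1\delta\sum_{m\in\calG}J_m(b,\lambda\varepsilon^2)\le\frac{e^{28}\kappa}\delta=\frac{96\,e^{28}}{\lambda^4}.\qedhere
\]
\end{proof}

\paragraph{Step 5. Iteration and conclusion.}
Put $T=Z_-+\varepsilon Z+\varepsilon A$ and fix $b$. Start with all the indices, and apply Lemma \ref{lem:half} repeatedly, removing $\calG$ each time. Stop when the remaining set has $\sum p_m<96\varepsilon/\lambda^4$. This sum starts at no more than one and is at least halved in each round, so there are at most $\log_2(1/\varepsilon)\le2s$ rounds. By \eqref{eq:evalue} and $T\ge\varepsilon A$, the remaining indices contribute at most $96/\lambda^4$ to $\E\{K(b)/T\}$. Hence, with an absolute constant $C_1$,
\begin{equation}\label{eq:key}
\E\{K(b)/T\}\le(2s+1)\,96\,e^{28}(2s)^4\le C_1s^5\qquad\text{for every }b\in\R .
\end{equation}

Let $I=\int_{-s}^sK(b)\,db$. By \eqref{eq:tail} and \eqref{eq:K}, we have $\E(1-I/Z)\le2e\varepsilon$ and $\E(A/Z)\le2$. Markov's inequality gives
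\[
\PP(I<Z/2)\le4eu^2,\qquad\PP(\varepsilon A>uZ)\le2u .
\]
Outside these two events, $Z_-\le uZ$ implies $T\le3uZ$, and so $I/T\ge1/(6u)$. By \eqref{eq:key}, $\E(I/T)\le2C_1s^6$. Another use of Markov's inequality gives
\[
\PP(U_\Pi\le u)\le4eu^2+2u+12\,C_1us^6 .
\]
Since $s=2\log(1/u)$, this proves \eqref{eq:bound}. \qed

\subsection{Proof of Proposition \ref{prop:full}}\label{a:full}

Use the notation of Lemma \ref{lem:limit}, and let $Z(y)=\sum_{m\in\calO}c_m\exp(|P_my|^2/2)$. Given $Y$, draw $m$ with probability $c_m\exp(|P_mY|^2/2)/Z(Y)$, and then draw $\vartheta\sim\N(P_mY,P_m)$. Since $P_M=I_q$, the argument of Appendix \ref{a:limit} and the boundedness of $F_n$ give
\[
\E F_n(\widehat\mu_M-\zeta\,\se_M)\to\PP\{a^T(Y-\vartheta)\ge\zeta|a|\}.
\]
With respect to Lebesgue measure on $\R^q$ and on the range of $P_m$, the joint density of $(Y,m,\vartheta)$ is $c_m(2\pi)^{-k_m/2}\phi_q(y-\vartheta)/Z(y)$. Hence $Y-\vartheta$ has density $\phi_q\sum_mg_m$, where
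\[
g_m(r)=c_m(2\pi)^{-k_m/2}\int_{\mathrm{range}(P_m)}\frac{d\vartheta}{Z(r+\vartheta)}
\]
is even and log-concave. By Pr\'ekopa's theorem, $a^T(Y-\vartheta)/|a|$ has density $\phi(t)g(t)$, with $g$ even and nonincreasing in $|t|$. Its absolute value is therefore stochastically smaller than that of a standard normal variable, and the limit above is at most $\Phi(-\zeta)$.

The lower endpoint of $CI_n(\alpha)$ is below $\widehat\mu_M-\zeta\,\se_M$ only if $F_n(\widehat\mu_M-\zeta\,\se_M)>\alpha/2$. By Markov's inequality, the upper limit of the probability of this event is at most $\Phi(-\zeta)/\Phi(-z)\le e^{-x}$. The upper endpoint is treated in the same way. \qed

\subsection{Proof of Theorem \ref{th:finite}}\label{a:finite}

We may assume that some model contains $\beta^0$. Put $Y=(y-X\beta^0)/\sigma$, which is normal with covariance $I_n$ and a mean of length $\Delta$. Let $P_m$ project onto the columns of $X_m$. If model $m$ contains $\beta^0$, then
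\[
\mathrm{RSS}_m/\sigma^2=|Y|^2-|P_mY|^2,\qquad(\widehat\mu_m-a^T\beta)/\se_m=v_m^TY
\]
for a unit vector $v_m$ in the range of $P_m$. Define $U$ by \eqref{eq:U} from these models. Then $F_n(a^T\beta)\ge W\,U(Y)$ and $1-F_n(a^T\beta)\ge W\,U(-Y)$. When $W\ge1/2$, non-coverage implies $U(Y)<\alpha$ or $U(-Y)<\alpha$. By Theorem \ref{th:prior}, each of these events has probability at most $B(\alpha)$ under $\N(0,I_n)$. By the Neyman--Pearson lemma, each has probability at most $\Phi[\Phi^{-1}\{B(\alpha)\}+\Delta]$ under the true law of $Y$. \qed

\subsection{Realization of subspaces by regression models}\label{a:real}

For $\tau\ge1$, let $U_\tau$ be the function \eqref{eq:U} with $|P_my|^2$ replaced by $\tau|P_my|^2$. For weights proportional to $\exp(-\tau\AIC_m/2)$, Lemma \ref{lem:limit} holds with $U_\tau$ and $c_m=e^{-\tau k_m}$, by the same proof.

\begin{lemma}\label{lem:real}
Let $P_1,\dots,P_M$ be orthogonal projections on $\R^d$ of equal rank. Let $P_ma\ne0$, $v_m=P_ma/|P_ma|$ and $c_m>0$ for all $m$, and let $Y\sim\N(0,I_d)$. For every $\gamma>0$ there is a regression of the kind described in Section \ref{sec:sharp} whose limiting non-coverage, with weights proportional to $\exp(-\tau\AIC_m/2)$, is at least $2\,\PP\{U_\tau(Y)<\alpha/2\}-\gamma$.
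\end{lemma}

\begin{proof}
By Fatou's lemma, it is enough to approximate $U_\tau$ pointwise. We may thus take the $c_m$ rational. By repeating projections, we may then take them equal.

Let $\{b_{mi}\}_i$ be an orthonormal basis of the range of $P_m$. Enlarge $\R^d$ by new orthonormal vectors $e_0$ and $e_{mi}$. For $\eta>0$ put
\[
x_0=e_0/\eta,\qquad x_{mi}=b_{mi}+\eta e_{mi}-(a^Tb_{mi})\,x_0 .
\]
These vectors are linearly independent. Take independent observations on centred normal regressors whose covariance matrix is the Gram matrix of these vectors, with standard normal errors and all coefficients zero. Model $m$ uses the regressors corresponding to $x_0$ and $\{x_{mi}\}_i$. The focus parameter is the coefficient of $x_0$. Conditions \ref{c1}--\ref{c4} hold by least squares theory.

The limit in Lemma \ref{lem:limit} is that obtained by regressing a standard normal vector $Y'$ in the enlarged space on these vectors. Let $Y$ be the component of $Y'$ in $\R^d$. Model $m$ spans the orthogonal vectors $e_0$ and $b_{mi}+\eta e_{mi}$, and its estimator of the focus parameter is
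\[
\eta\,e_0^TY'+(1+\eta^2)^{-1}\sum_i(a^Tb_{mi})(b_{mi}+\eta e_{mi})^TY' .
\]
As $\eta\to0$, this tends to $a^TP_mY$ and its variance tends to $|P_ma|^2$. The regression sum of squares tends to $(e_0^TY')^2+|P_mY|^2$, and the first term cancels from the weights.
\end{proof}

\subsection{Proof of Theorem \ref{th:strict}}\label{a:strict}

Put $u=\alpha/2$ and $z=\Phi^{-1}(1-u)>0$. By Lemma \ref{lem:real}, it suffices to find three planes in $\R^3$ and weights for which $\PP\{U(Y)<u\}>u$. We perturb one plane by two others of small weight. The first order effect vanishes, and the second order effect has the sign opposite to that of the following integral.

\paragraph{Step 1. A negative integral.}
For $A_j>0$, $\rho_j>0$ and $\omega_j\in\R$, $j=1,2$, let $g=g_1+g_2$, where
\[
g_j(t,x)=A_j\exp(-\rho_jx^2/2+\omega_jtx)\{\Phi(t+\omega_jx)-\Phi(z)\},
\]
and put $Q=\int g(z,x)\,\partial_tg(z,x)\,dx$. Take $(A_2,\rho_2,\omega_2)=(1,1,-1)$ and $\gamma=-g_2(z,1)>0$. For $\omega\ge1$ take $(A_1,\rho_1,\omega_1)=(\gamma u^{-1}e^{-z\omega/2},\,z\omega,\,\omega)$. Then
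\begin{align*}
g_1(z,x)&=\gamma u^{-1}e^{-z\omega(x-1)^2/2}\{\Phi(z+\omega x)-\Phi(z)\},\\
\partial_tg_1(z,x)&=\omega x\,g_1(z,x)+\gamma u^{-1}e^{-z\omega(x-1)^2/2}\phi(z+\omega x).
\end{align*}
Uniformly in $\omega$, the function $g(z,\cdot)$ is bounded, and $\partial_tg(z,x)-\omega xg_1(z,x)$ is bounded in $L^1(dx)$. Hence $Q=\omega\int x\,g_1(z,x)\,g(z,x)\,dx+O(1)$. Substitute $x=1+\xi/\sqrt{z\omega}$. By dominated convergence, as $\omega\to\infty$,
\[
\sqrt{z/\omega}\;Q\to\gamma^2\int e^{-\xi^2/2}(e^{-\xi^2/2}-1)\,d\xi<0 .
\]
Fix $\omega$ so large that $Q<0$.

\paragraph{Step 2. Three planes.}
Let $a=(1,0,0)^T$, and let $P_0$ project onto $\{y_3=0\}$, so that $v_0^Ty=y_1$. For small $h>0$ and $j=1,2$, put
\[
\delta_j=h\omega_j,\qquad\psi_j=\frac\pi6-\frac{h^2(\rho_j+\omega_j^2)}{2\sqrt3},\qquad r_j=\sqrt{1-\delta_j^2}\,(y_3\cos\psi_j-y_2\sin\psi_j)-\delta_jy_1 .
\]
The linear form $r_j$ has norm one. Let $P_j$ project onto $\{r_j=0\}$. Then
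\[
|P_jy|^2-|P_0y|^2=y_3^2-r_j^2,\qquad t_j:=v_j^Ty=(y_1+\delta_jr_j)\big/\sqrt{1-\delta_j^2}.
\]
Take $c_0=1$ and $c_j=\eta A_j$, where $\eta>0$. The inequality $U(y)<u$ is equivalent to
\begin{equation}\label{eq:bdry}
\Phi(y_1)-\Phi(z)+\eta G(y)>0,\qquad G(y)=\sum_{j=1}^2A_je^{(y_3^2-r_j^2)/2}\{\Phi(t_j)-\Phi(z)\}.
\end{equation}
Let $\Gamma(y_2,y_3)=\sup_{|y_1-z|\le1}(|G|+|\partial_1G|)$, where $\partial_1$ is the derivative in $y_1$. We claim that, for all sufficiently small $h$,
\begin{equation}\label{eq:claims}
\E G(z,Y_2,Y_3)=0,\qquad\E\Gamma^2<\infty,\qquad Q_h:=\E\{(G\,\partial_1G)(z,Y_2,Y_3)\}<0 .
\end{equation}

For the first claim, change variables from $y_3$ to $r_j$ in the $j$th term. Its expectation is a constant multiple of
\[
\int\Big\{\Phi\Big(\frac{z+\delta_jr}{(1-\delta_j^2)^{1/2}}\Big)-\Phi(z)\Big\}\phi(r)\,dr=0 .
\]

For the other two, substitute $y_2=x/h$ and $y_3=\sqrt3\,x/h+v$. Since $\sqrt3\cos\psi-\sin\psi=2\cos(\psi+\pi/6)$, Taylor expansion gives
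\[
r_j=\frac xh\Big\{1+\frac{h^2\rho_j}2+O(h^4)\Big\}+v\Big\{\frac{\sqrt3}2+O(h^2)\Big\}-h\omega_jy_1 .
\]
Also $(y_3^2-y_2^2)/4=x^2/(2h^2)+\sqrt3\,xv/(2h)+v^2/4$. As $h\to0$, therefore,
\[
\frac{y_3^2-y_2^2}4-\frac{r_j^2}2\to-\frac{\rho_jx^2}2+\omega_jy_1x-\frac{v^2}8,\qquad t_j\to y_1+\omega_jx,
\]
in the sense that the coefficients of these quadratic and linear forms in $(y_1,x,v)$ converge. It follows that $\widetilde G=e^{-(y_2^2+y_3^2)/4}G$ converges to $e^{-v^2/8}g(y_1,x)$, together with its derivative in $y_1$. For small $h$ and $|y_1-z|\le1$, both $|\widetilde G|$ and $|\partial_1\widetilde G|$ are bounded by $C'\exp\{-c'(x^2+v^2)\}$, with $c',C'>0$ independent of $h$. This proves $\E\Gamma^2<\infty$. By dominated convergence,
\[
2\pi h\,Q_h=\iint(\widetilde G\,\partial_1\widetilde G)\big|_{y_1=z}\,dx\,dv\to Q\int e^{-v^2/4}\,dv<0 .
\]
This proves \eqref{eq:claims}. Fix such an $h$.

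\paragraph{Step 3. Expansion in $\eta$.}
The function $U$ is the posterior probability of $\{\vartheta_1\le0\}$ under a weighted sum of the Lebesgue measures on the three planes. Thus $\partial_1U$ is the posterior covariance of $\vartheta_1$ and $\mathbf 1\{\vartheta_1\le0\}$, which is negative. Fix $(y_2,y_3)$, regard $G$ as a function of $y_1$, and put
\[
R_\eta=\PP\{U(Y)<u\mid Y_2=y_2,Y_3=y_3\}-u-\eta G(z),\qquad c=\phi(z+1).
\]

Suppose that $\eta\Gamma<c$. The left side of \eqref{eq:bdry} then changes sign on $[z-1,z+1]$. Hence $\{U<u\}=\{y_1>t_\eta\}$, where
\[
\Phi(t_\eta)-\Phi(z)=-\eta G(t_\eta),\qquad|t_\eta-z|\le\eta\Gamma/c .
\]
Consequently $R_\eta=\eta\{G(t_\eta)-G(z)\}$. It follows that $|R_\eta|\le\eta^2\Gamma^2/c$, and that $R_\eta/\eta^2\to-G(z)\,\partial_1G(z)/\phi(z)$ as $\eta\to0$. If instead $\eta\Gamma\ge c$, then $|R_\eta|\le1+\eta\Gamma\le(c^{-2}+c^{-1})\eta^2\Gamma^2$.

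Dominated convergence and \eqref{eq:claims} now give
\[
\PP\{U(Y)<u\}=u-\eta^2Q_h/\phi(z)+o(\eta^2),
\]
which exceeds $u$ for small $\eta$. \qed

\subsection{Proof of Theorem \ref{th:tau}}\label{a:tau}

Choose $\rho\in(0,1)$ with $\nu:=\tau\rho^2>1$. In $\R^{M+1}$, with orthonormal basis $e_0,\dots,e_M$, take $a=e_0$ and $c_m=1$. Let $P_m$ project onto the line spanned by $v_m=\sqrt{1-\rho^2}\,e_0+\rho e_m$. Condition on a value $Y_0>0$ and put $c=\sqrt{1-\rho^2}\,Y_0/\rho>0$. Then $v_m^TY=\rho(Y_m+c)$, and the unnormalized weights are $W_m=\exp\{\nu(Y_m+c)^2/2\}$.

Let $r=\sqrt{2\log M}$ and let $M\to\infty$. With probability tending to one, $\min_{m\ge1}Y_m\ge-r$ and $\max_{m\ge1}Y_m\ge r-c/2$. In that case $\sum_mW_m\ge\exp\{\nu(r+c/2)^2/2\}$.

The function $y\mapsto\nu(y+c)^2/2-y^2/2$ is convex, so its maximum on $[-r,r/2]$ is at an endpoint. Since $M=e^{r^2/2}$,
\[
\E\sum_mW_m\mathbf 1\{-r\le Y_m\le r/2\}\le2r\max\Big[e^{\nu(r-c)^2/2},\ e^{(3+\nu)r^2/8+O(r)}\Big].
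\]
As $c>0$ and $\nu>1$, the right side is $o(\exp\{\nu(r+c/2)^2/2\})$. By Markov's inequality, the total normalized weight of the models with $Y_m\le r/2$ tends to zero in probability. Every other model has $\Phi(-v_m^TY)\le\Phi(-\rho r/2)$.

Thus $U_\tau(Y)\to0$ in probability, conditionally on each $Y_0>0$. It follows that $\liminf_{M\to\infty}2\,\PP\{U_\tau(Y)<\alpha/2\}\ge1$, and Lemma \ref{lem:real} completes the proof. \qed

\end{document}
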